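\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Is an Augmented Lagrangian $(L_0,L_1)$-Smooth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The augmented Lagrangian of a linearly constrained problem with a convex $(L_0,L_1)$-smooth objective is known to be $(L_0,L_1)$-smooth on each sublevel set, with a constant that grows with the level. We determine when the property holds on the whole space.

For a given partition of the variables, it holds for all block-separable objectives if and only if every block is scalar, absent from the constraints, or uniquely determined by them. In this case we find the exact factor by which $L_1$ grows, and this factor does not depend on the penalty parameter. In every other case, the Hessian norm need not be bounded by any nondecreasing function of the gradient norm. We also classify all convex penalties that preserve the class. In dimension at least two, they are its Lipschitz members and its members whose large sublevel sets are uniformly comparable to balls. Finally, we prove that the known sublevel constant is sharp, and that its level-dependent term appears in a lower bound for every deterministic first-order method.
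\end{abstract}

\section{Introduction}

The object of this paper is the augmented Lagrangian
\begin{equation}\label{eq:al}
\cL(x)=f(x)+y^\top(Ax-b)+\frac{\beta}{2}\|Ax-b\|^2
\end{equation}
of the problem $\min\{f(x): x\in\R^n,\ Ax=b\}$. Here $f$ is convex, $y$ is a fixed multiplier and $\beta>0$. Vector norms are Euclidean and matrix norms are spectral. The objective satisfies the following condition of Zhang et al.~\cite{zhang}.

\begin{definition}
The class $\cS(L_0,L_1)$ of convex \emph{$(L_0,L_1)$-smooth} functions consists of the convex functions with locally Lipschitz gradient such that
\[
\|\nabla^2 f(x)\|\le L_0+L_1\|\nabla f(x)\|\qquad\text{for all }x.
\]
If $f\notin C^2$, the left side means the local Lipschitz constant of $\nabla f$ at $x$. We write $\cS$ for the union of these classes and put
\[
\lambda(f)=\inf\{L_1\ge 0:\ f\in\cS(L_0,L_1)\text{ for some }L_0\},
\]
with $\lambda(f)=\infty$ for $f\notin\cS$.
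\end{definition}

Unconstrained minimization over $\cS$ is well understood. Gradient and accelerated methods were analyzed in \cite{gorbunov,vankov,tyurin}, and nearly matching upper and lower bounds were proved in \cite{everest}. Li et al.~\cite{li} studied the wider class of $\ell$-smooth functions, for which $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ with a nondecreasing $\ell$.

Vyguzov and Stonyakin \cite{source} brought such methods into the inexact augmented Lagrangian scheme of Xu \cite{xu}. Their key step is \cite[Proposition~1]{source}. Let $f\in\cS(L_0,L_1)$ be bounded below and $\|y\|\le Y$. Then $\cL$ is $(L_0^{\cL},L_1)$-smooth on the set $\{\cL\le\inf f+\Delta\}$, where
\begin{equation}\label{eq:source}
L_0^{\cL}=L_0+\beta\|A\|^2+L_1\|A\|\Bigl(2Y+\sqrt{2\beta\Delta+Y^2}\Bigr).
\end{equation}
The dependence on $\Delta$ is costly. It enters the leading term of the complexity bound, and at distance $R$ from a solution $\Delta$ can be exponential in $L_1R$. It also ties the analysis to monotone inner solvers. So we ask:

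\begin{center}
\emph{For which constraints and penalties is the sublevel set unnecessary?}
\end{center}

Our results are the following.
\begin{itemize}
\item For each partition of the variables into blocks, we characterize the matrices $A$ such that $\cL\in\cS$ for all block-separable objectives with blocks in $\cS$. We also find the exact worst value of $\lambda(\cL)$ (Theorem~\ref{th:blocks}). For example, with scalar blocks a budget constraint multiplies $L_1$ by $\sqrt2$, and consensus on $n$ nodes multiplies it by $\sqrt n$. Consensus between vectors in $\R^2$ can destroy even $\ell$-smoothness.
\item We characterize all convex $h$ with $\cS+h\subseteq\cS$ (Theorem~\ref{th:penalty}). A proximal term restores global $(L_0,L_1)$-smoothness, at the price of multiplying $L_1$ by exactly a Kantorovich constant.
\item For arbitrary objectives we give a constant on balls that does not involve $\Delta$. Its leading coefficient and that of \eqref{eq:source} are both optimal (Theorem~\ref{th:local}).
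\item The loss of global smoothness makes the subproblems polynomially harder for all deterministic first-order methods. In one regime the cost rises from $\widetilde O((L_1R)^{2/3})$ to $\Omega((L_1R)^{5/6})$ (Theorem~\ref{th:oracle}).
\end{itemize}

Apart from \eqref{eq:source}, the closest result we know is \cite[Proposition~2.4]{vankov}: adding a Lipschitz function with Lipschitz gradient preserves $(L_0,L_1)$-smoothness. Alimisis et al.~\cite{alimisis} showed that the class, taken without the convexity requirement, is not closed under sums. For scalar blocks, the finiteness of our constant $\chi(A)$ is a form of the theorem of Dikin, Stewart and Todd on scaled projections \cite{dikin,stewart,todd}. That theorem was extended in \cite{forsgren} to nonnegative combinations of fixed semidefinite weights. The proof of Proposition~\ref{prop:scalar} uses an identity of Leamer and Chamberlain \cite{leamer}. The proof of Theorem~\ref{th:oracle} uses the smoothed resisting oracle of Guzm\'an and Nemirovski \cite{guzman}.

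\section{Global smoothness of the augmented Lagrangian}\label{sec:blocks}

\subsection{Basic facts}

The local Lipschitz constant of a gradient is the essential upper limit of the Hessian norm. Hence, for convex $f$ and $h$,
\[
\|\nabla^2f(x)\|\le\|\nabla^2(f+h)(x)\|\le\|\nabla^2f(x)\|+\|\nabla^2h(x)\|.
\]
Our lower bounds on $\lambda$ come from the following observation. If $\mu_k\to\infty$, $L>0$ and $\gamma\ge0$, then
\begin{equation}\label{eq:test}
\|\nabla^2g(x^k)\|\ge(L-o(1))\mu_k,\quad
\|\nabla g(x^k)\|\le(\gamma+o(1))\mu_k
\quad\Longrightarrow\quad \lambda(g)\ge \frac L\gamma,
\end{equation}
where $L/0=\infty$. We write $\sigma(u)=\ln(1+\exp u)$ for the logistic loss. It satisfies
\begin{equation}\label{eq:sigma}
0<\sigma''(u)\le\sigma'(u)\le\min\{1,\exp u\},\qquad 0<\sigma(u)\le\exp u.
\end{equation}

\subsection{An example in the plane}

\begin{lemma}\label{lem:plane}
The function
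\[
\Lambda(s,t)=\sum_{k=1}^{\infty}k\,\sigma\bigl(t+2^{-k}s-k\bigr)
\]
belongs to $C^2\cap\cS(0,5/4)$, and $0<\partial_s\Lambda\le2$. For every $\alpha>0$ and every integer $k\ge1$ there is a point at which
\[
\partial_t\Lambda+\alpha t=0,\qquad \partial^2_{tt}\Lambda\ge k/4.
\]
\end{lemma}

The proof is in Appendix~\ref{ap:plane}.

Thus $\Lambda+\frac\beta2t^2$ has unbounded curvature on a set where its gradient has norm at most $2$. The penalty cancels the large component of the gradient of $\Lambda$, but it cannot cancel curvature.

\subsection{The exact criterion}

Fix a partition $x=(x_1,\dots,x_N)$ with $x_i\in\R^{n_i}$, and write $A=[A_1\ \cdots\ A_N]$. We consider objectives $f(x)=\sum_if_i(x_i)$. The choice $N=1$ allows arbitrary objectives, and $N=n$ gives the separable ones.

\begin{definition}
Block $i$ is \emph{loose} if $n_i\ge2$, $A_i\ne0$, and $z_i\neq0$ for some $z\in\ker A$.
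\end{definition}

Call a pair $(p,u)\in\R^n\times\R^n$ \emph{admissible} if $\ip{p_i}{u_i}\ge0$ for all $i$. Let $\chi(A)$ be the least constant such that
\begin{equation}\label{eq:chi}
\max_i\|p_i\|\le\chi(A)\,\|p+A^\top Au\|\qquad\text{for all admissible }(p,u),
\end{equation}
and put $\chi(A)=\infty$ if there is no such constant.

\begin{theorem}[Dichotomy for the quadratic penalty]\label{th:blocks}
\begin{enumerate}
\item[(a)] Suppose that no block is loose. Then $\chi(A)<\infty$. If all $f_i\in\cS(L_0,L_1)$, then for all $\beta,y,b$ and every point $\bar x$ we have $\cL\in\cS(\bar L_0,\chi(A)L_1)$, where
\[
\bar L_0=L_0+\beta\|A\|^2+L_1\max_i\|\nabla f_i(\bar x_i)\|+\chi(A)L_1\|\nabla\cL(\bar x)\|.
\]
The factor $\chi(A)$ is exact: for all $\beta,y,b$ and $L_1>0$,
\[
\boxed{\sup\{\lambda(\cL):\ \lambda(f_i)\le L_1\text{ for all }i\}=\chi(A)L_1.}
\]
\item[(b)] Suppose that some block is loose. Then there are strictly convex coercive functions $f_i\in C^2\cap\cS$ with the following property. For every $\beta>0$ and all $y,b$, there is a sequence along which $\nabla\cL$ is bounded and $\|\nabla^2\cL\|\to\infty$. In particular, $\cL$ is not $\ell$-smooth for any $\ell$.
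\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:blocks}.

\begin{remark}[Cost of a subproblem]
In case (a), suppose that $\cL$ has a minimizer $\bar x$, and let $y^+=y+\beta(A\bar x-b)$. Then
\[
\bar L_0=L_0+\beta\|A\|^2+L_1\max_i\|A_i^\top y^+\|.
\]
Moreover, $\|y^+-y^\star\|\le\|y-y^\star\|$ for every optimal multiplier $y^\star$ \cite{rockafellar}. So the constant is free of $\Delta$, and every method for $\cS$, monotone or not, applies unchanged. For instance, from distance $R$ to $\bar x$, the method of \cite[Theorem~3.7]{everest} reaches accuracy $\varepsilon$ with
\[
5\sqrt{\bar L_0R^2/\varepsilon}+O\bigl((1+\chi(A)L_1R)\ln(2+\chi(A)L_1R)\bigr)
\]
gradient evaluations.
\end{remark}

\subsection{Separable objectives}

Scalar blocks are never loose. For them, $\chi(A)$ is determined by the least-squares coefficients of one column of $A$ on a set of other columns.

\begin{proposition}\label{prop:scalar}
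If all blocks are scalar, then
\[
\chi(A)=\max_{i,J}\sqrt{1+\|A_J^\dagger A_i\|^2}.
\]
Here $J$ ranges over the sets of linearly independent columns with $i\notin J$, including $J=\emptyset$, and $A_J^\dagger=(A_J^\top A_J)^{-1}A_J^\top$.
\end{proposition}

The proof is in Appendix~\ref{ap:scalar}. Two applications named in \cite{source} are portfolio optimization and consensus. For them we obtain the following.
\begin{itemize}
\item Consider one constraint with at least two nonzero coefficients, and let $a_{\max}$ and $a_{\min}$ be the extreme absolute values of these. Then $\chi(A)=\sqrt{1+(a_{\max}/a_{\min})^2}$. For the budget constraint $\sum_ix_i=1$ this is $\sqrt2$ in every dimension $n\ge2$.
\item Consider the constraints $x_i-x_j=0$ on the edges of a connected graph with $n\ge2$ scalar nodes. Then $\chi(A)=\sqrt n$. Indeed, the vector equal to $1$ at $i$, to $-A_J^\dagger A_i$ on $J$, and to $0$ elsewhere is harmonic on $J$. So its entries lie in $[0,1]$, and they all equal $1$ when $J$ consists of all other nodes.
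\item For the same constraints with $x_i\in\R^d$, $d\ge2$, every block is loose.
\end{itemize}

The positive result extends to separable penalties.

\begin{corollary}\label{cor:ridge}
Let $\varphi_1,\dots,\varphi_r\in\cS$ be functions of one variable and $M\in\R^{r\times n}$. Then $g(x)=\sum_j\varphi_j((Mx)_j)$ belongs to $\cS$.
\end{corollary}

The proof is in Appendix~\ref{ap:ridge}. For separable objectives, this covers the quadratic and exponential augmented Lagrangians for inequalities $Ax\le b$. It also covers the full Poisson regression loss on any finite data set.

\section{Details on Penalty Function Selection}\label{sec:penalty}

We now allow arbitrary objectives and ask which penalties could replace the quadratic one. Let $B_r$ be the closed ball of radius $r$ about the origin.

\begin{definition}
A convex function $h$ is \emph{round} if there is $\kappa\ge1$ such that, for every sufficiently large $c$, some $r>0$ satisfies $B_r\subseteq\{h\le c\}\subseteq B_{\kappa r}$.
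\end{definition}

For a convex $C^1$ function $h$ that is not Lipschitz, put
\[
\gamma(h)=\liminf_{\|\nabla h(x)\|\to\infty}\frac{\ip{\nabla h(x)}{x}}{\|\nabla h(x)\|\,\|x\|}.
\]
Since $\ip{\nabla h(x)}{x}\ge\ip{\nabla h(0)}{x}$, we have $0\le\gamma(h)\le1$.

\begin{lemma}\label{lem:round}
Let $n\ge2$, and let $h$ be convex, $C^1$ and not Lipschitz. Then $h$ is round if and only if $\gamma(h)>0$.
\end{lemma}

The proof is in Appendix~\ref{ap:round}. The next lemma supplies the worst objectives. It prescribes large gradients that are nearly orthogonal to the position vector, together with the largest curvature they allow.

\begin{lemma}\label{lem:plant}
Let $v,a$ be orthogonal unit vectors and $L>0$. Suppose that
\[
\|x^k\|\to\infty,\qquad x^k/\|x^k\|\to v,\qquad \mu_k\to\infty,\qquad \ln\mu_k=o(\|x^k\|).
\]
Then there is a nonnegative coercive convex $f\in C^2$ with $\lambda(f)\le L$ such that, along a subsequence,
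\begin{gather*}
\nabla f(x^k)=\mu_k(a+o(1)),\qquad \|\nabla^2f(x^k)\|\ge(L-o(1))\mu_k,\\
f(x^k)=O\bigl(\mu_k+\|x^k\|\ln\mu_k\bigr).
\end{gather*}
\end{lemma}

The proof is in Appendix~\ref{ap:plant}.

\begin{theorem}[Penalties that preserve the class]\label{th:penalty}
Let $n\ge2$, and let $h:\R^n\to\R$ be convex.
\begin{enumerate}
\item[(a)] We have $f+h\in\cS$ for all $f\in\cS$ if and only if $h\in\cS$ and $h$ is Lipschitz or round.
\item[(b)] If $h$ is not Lipschitz and $\lambda(h)=0$, then for every $L_1>0$,
\[
\boxed{\sup\{\lambda(f+h):\ \lambda(f)\le L_1\}=L_1/\gamma(h).}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:penalty}. Suppose that $n\ge2$ and $\ker A\ne\{0\}$. The theorem has three consequences.
\begin{itemize}
\item A penalty $h(x)=\psi(Ax-b)$ has unbounded sublevel sets, so it is not round. It therefore preserves $\cS$ exactly when both $h$ and $\nabla h$ are Lipschitz. For such penalties the sufficient condition of \cite[Proposition~2.4]{vankov} is also necessary.
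\item Add a proximal term $\frac\tau2\|x-x^0\|^2$ to \eqref{eq:al}. The quadratic part $h$ now has condition number $\kappa=1+\beta\|A\|^2/\tau$, and the Kantorovich inequality, which is sharp, gives $\gamma(h)=2\sqrt\kappa/(1+\kappa)$. So the proximal augmented Lagrangian always belongs to $\cS$, and the worst value of $\lambda$ is exactly
\[
\frac{1+\kappa}{2\sqrt\kappa}\,L_1\sim\frac{L_1\|A\|}{2}\sqrt{\frac\beta\tau},\qquad\beta\to\infty\quad(A\ne0).
\]
\item The objective and the penalty may exchange roles. If $f\in\cS$ is round, then $\cL\in\cS$ for every $A$. This applies to the test function $\|x\|^p/p$ of \cite{source}, so the obstruction cannot occur in those experiments.
\end{itemize}

\section{Local constants and oracle complexity}\label{sec:local}

For a general objective and the quadratic penalty, only local constants are available. The next theorem gives their exact growth.

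\begin{theorem}[Sharp local constants]\label{th:local}
Put $E(x)=\|\nabla^2\cL(x)\|-L_1\|\nabla\cL(x)\|$.
\begin{enumerate}
\item[(a)] If $f\in\cS(L_0,L_1)$ and $\bar x$ minimizes $\cL$, then for all $x$,
\[
E(x)\le L_0+L_1\|\nabla f(\bar x)\|+\beta\|A\|^2\bigl(1+\tfrac12L_1\|x-\bar x\|\bigr).
\]
\item[(b)] Let $A\ne0$, $\ker A\ne\{0\}$, $\beta,L_1>0$ and $0<c<1$. For each of the two inequalities
\[
E(x^k)\ge\tfrac c2\,\beta\|A\|^2L_1\|x^k\|,\qquad
E(x^k)\ge c\,L_1\|A\|\sqrt{2\beta(\cL(x^k)-\inf f)},
\]
there are $L_0$, a coercive $f\in\cS(L_0,L_1)$ and points $x^k$ at which it holds, with the right side tending to infinity.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:local}. In particular, the coefficient of $\sqrt\Delta$ in \eqref{eq:source} cannot be reduced.

A better inner solver might still be hoped to avoid this term. Consider a warm start, with $\|A\|=1$, $y=0$, $L_0=O(\beta)$ and $\Delta=\Theta(\varepsilon)$, and put $P=\sqrt{\beta R^2/\varepsilon}$. The constant \eqref{eq:source} then gives the leading term
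\[
\sqrt{L_0^{\cL}R^2/\varepsilon}=\Theta\bigl(P+\sqrt{PL_1R}\bigr),
\]
where the second summand comes from $\Delta$. We show that this summand is necessary. The output of a method is counted as its last query.

\begin{theorem}[Lower bound for a subproblem]\label{th:oracle}
Let $\beta,L_1,R,\varepsilon>0$ satisfy $P^3\ge L_1R$ and $T:=\lfloor\sqrt{PL_1R}/16\rfloor\ge1$. Take $n=2T+1$, the single constraint $x_n=0$, and $y=0$. For every deterministic method that queries values and gradients of $f$, there is a nonnegative $f\in\cS(2\beta,L_1)$ such that
\begin{itemize}
\item $\min\cL=0$ is attained at a point of norm $R$, and $\cL(0)\le8\varepsilon$;
\item $\cL>\varepsilon$ at each of the first $T$ query points.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:oracle}.

\begin{remark}
By \cite[Theorem~B.7(b)]{everest}, a member of $\cS(O(\beta),O(L_1))$ with initial distance $R$ and initial gap $8\varepsilon$ can be minimized to accuracy $\varepsilon$ with $\widetilde O(1+P+(L_1R)^{2/3})$ queries. For $P=(L_1R)^{2/3}$ this is $\widetilde O((L_1R)^{2/3})$, whereas Theorem~\ref{th:oracle} requires $\Omega((L_1R)^{5/6})$ queries. The separation occurs although the objective and the penalty have a common minimizer.
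\end{remark}

\section{Conclusion}

The restriction to a sublevel set can be removed for all block-separable objectives exactly when no block is loose, and then $L_1$ grows by the factor $\chi(A)$. For arbitrary objectives in dimension at least two, the only penalties that preserve $\cS$ are its Lipschitz and round members. With the quadratic penalty, the level-dependent term of \cite{source} is sharp and has a cost for every deterministic first-order method.

We have not treated nonlinear constraints, or randomized methods in Theorem~\ref{th:oracle}.

\appendix

\section{Missing Proofs in Section~\ref{sec:blocks}}

\subsection{Proof of Lemma~\ref{lem:plane}}\label{ap:plane}

\begin{proof}
By \eqref{eq:sigma}, the series and its first two derivatives converge locally uniformly. Write $u_j=t+2^{-j}s-j$. Then
\[
\|\nabla^2\Lambda\|\le\sum_jj(1+4^{-j})\sigma''(u_j)\le\tfrac54\sum_jj\sigma'(u_j)=\tfrac54\partial_t\Lambda,
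\]
and $0<\partial_s\Lambda\le\sum_jj2^{-j}=2$.

Consider the half-line $u_k=0$, $t\le0$. On it $s>0$ and $\partial_{tt}^2\Lambda\ge k\sigma''(0)=k/4$. For $j\ge k$ we have $u_j=k-j+(2^{-j}-2^{-k})s\le k-j$. Hence
\[
0<\partial_t\Lambda\le\sum_{j<k}j+\sum_{j\ge k}j\exp(k-j)
\]
on the whole half-line. So $\partial_t\Lambda+\alpha t$ is positive at $t=0$ and tends to $-\infty$ as $t\to-\infty$. By continuity it has a zero. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:blocks}}\label{ap:blocks}

We will use that the pairs with $\ip{p_i}{u_i}>0$ for all $i$ are dense among the admissible pairs. To see this, replace a nonzero $(p_i,u_i)$ by $(p_i+\epsilon u_i,u_i+\epsilon p_i)$, and a zero one by $(\epsilon v,\epsilon v)$ with $v\ne0$.

\begin{proof}
\emph{Step 1: if $\chi(A)=\infty$, then some block is loose.}
We have $\|p\|\le\|p+A^\top Au\|+\|A\|\|Au\|$. So if $\chi(A)=\infty$, no bound $\|Au\|\le C\|p+A^\top Au\|$ holds for all admissible pairs. After scaling and passing to a subsequence, we obtain admissible pairs with
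\[
p^k+A^\top Au^k\to0,\qquad Au^k\to r,\qquad\|r\|=1.
\]
Put $q=A^\top r$ and $I=\{i:q_i\ne0\}$. Then $p^k\to-q$ and
\begin{equation}\label{eq:one}
\sum_{i\in I}\ip{q_i}{u_i^k}=\ip{r}{Au^k}\to1.
\end{equation}
If $u_I^k=(u^k_i)_{i\in I}$ had a bounded subsequence, then along it the nonnegative sums $\sum_{i\in I}\ip{p_i^k}{u_i^k}$ would tend to $-1$. Hence $\|u_I^k\|\to\infty$, and we may assume that $u_I^k/\|u_I^k\|\to\zeta\ne0$.

Admissibility gives $\ip{q_i}{\zeta_i}\le0$ for $i\in I$. By \eqref{eq:one} these numbers sum to zero, so all of them vanish. Since $Au^k$ is bounded, $u^k$ stays at a bounded distance from $\ker A$. The subspace $\{z_I:z\in\ker A\}$ is closed, so $\zeta=z_I$ for some $z\in\ker A$.

Choose $i\in I$ with $z_i\ne0$. Then $A_i\ne0$, because $A_i^\top r=q_i\ne0$. Also $n_i\ge2$, because $q_i$ and $z_i$ are nonzero and orthogonal. Thus block $i$ is loose.

\smallskip
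\emph{Step 2: the upper bound in (a).}
By convexity of each $f_i$, the pair
\[
p=\nabla f(x)-\nabla f(\bar x),\qquad u=\beta(x-\bar x)
\]
is admissible. It satisfies $p+A^\top Au=\nabla\cL(x)-\nabla\cL(\bar x)$. Since $f$ is block-separable,
\begin{align*}
\|\nabla^2\cL(x)\|&\le\beta\|A\|^2+\max_i\|\nabla^2f_i(x_i)\|\\
&\le\beta\|A\|^2+L_0+L_1\max_i\|\nabla f_i(\bar x_i)\|+L_1\max_i\|p_i\|.
\end{align*}
Now \eqref{eq:chi} gives $\cL\in\cS(\bar L_0,\chi(A)L_1)$. In particular, $\lambda(\cL)\le\chi(A)\max_i\lambda(f_i)$.

\smallskip
\emph{Step 3: the lower bound in (a).}
Fix $0<\chi'<\chi(A)$. By density, after renumbering the blocks, there is a pair with $\ip{p_i}{u_i}>0$ for all $i$ and $\|p_1\|>\chi'\|p+A^\top Au\|$. Put
\[
a_i=p_i/\|p_i\|,\qquad\tau_i=\ip{a_i}{u_i}/\beta>0,\qquad d_i=\|p_i\|/\tau_i.
\]
Choose $\omega\in C^2(\R)$, vanishing on $(-\infty,0]$, such that $\omega''$ is integrable and
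\[
0\le\omega''(s)\le L_1d_1s\quad(s\ge0),\qquad\omega''(k\tau_1)=L_1d_1k\tau_1\quad(k=1,2,\dots).
\]
For this, let $\omega''$ be a sum of sufficiently narrow bumps. Then $\omega'$ is nonnegative and bounded. Define $f_i(x_i)=\varphi_i(\ip{a_i}{x_i})$, where
\[
\varphi_1(s)=\tfrac12d_1s^2+\omega(s),\qquad\varphi_i(s)=\tfrac12d_is^2\quad(i\ge2).
\]
We have $\varphi_i''\le d_i+L_1|\varphi_i'|$, so $f_i\in\cS(d_i,L_1)$. At $x^k=ku/\beta$,
\[
\nabla\cL(x^k)=k(p+A^\top Au)+O(1),\qquad\|\nabla^2\cL(x^k)\|\ge L_1k\|p_1\|.
\]
By \eqref{eq:test}, $\lambda(\cL)\ge\chi'L_1$. This proves (a).

\smallskip
\emph{Step 4: part (b).}
Let block $1$ be loose. For subspaces $V_i\subseteq\R^{n_i}$, $i\ge2$, put
\[
W=\Bigl\{\zeta\in\R^{n_1}:\ A_1\zeta\in\sum_{i\ge2}A_iV_i\Bigr\}.
\]
If all $V_i$ are zero, then $W=\ker A_1\ne\R^{n_1}$. If all $V_i$ are full, then $W\ne\{0\}$. Enlarging one $V_i$ by one dimension increases $\dim W$ by at most one. Since $n_1\ge2$, we can therefore choose the $V_i$ so that $0<\dim W<n_1$. Take unit vectors $v\in W$ and $a\in W^\perp$, and define
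\[
f_1(x_1)=\Lambda(\ip{v}{x_1},\ip{a}{x_1}),\qquad f_i(x_i)=\tfrac12\operatorname{dist}^2(x_i,V_i)\quad(i\ge2).
\]
These functions belong to $C^2\cap\cS$ and do not depend on $\beta,y,b$.

Fix $\beta>0$, and let $H$ be the Hessian of $\sum_{i\ge2}f_i(x_i)+\frac\beta2\|Ax\|^2$. Its kernel is $\{z\in\ker A:z_i\in V_i\text{ for }i\ge2\}$, and the projection of this kernel on the first block is $W$. Choose $z\in\ker H$ with $z_1=v$.

The vector $\hat a=(a,0,\dots,0)$ is orthogonal to $\ker H$. So $H\xi=\hat a$ has a solution, and $\ip{a}{\xi_1}=\ip{H\xi}{\xi}>0$. After subtracting a multiple of $z$ and rescaling, we have
\[
\ip{v}{\xi_1}=0,\qquad\ip{a}{\xi_1}=1,\qquad H\xi=\alpha\hat a\quad\text{with }\alpha>0.
\]
At $x=sz+t\xi$ this gives
\[
\nabla\cL(x)=\partial_s\Lambda(s,t)\,(v,0,\dots,0)+\bigl(\partial_t\Lambda(s,t)+\alpha t\bigr)\hat a+A^\top(y-\beta b).
\]
At the points from Lemma~\ref{lem:plane} we get $\|\nabla\cL\|\le2+\|A^\top(y-\beta b)\|$ and $\|\nabla^2\cL\|\ge k/4$.

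Finally, add $\sqrt{1+\|x_i\|^2}$ to each $f_i$. This changes gradients and Hessians by bounded amounts, and makes each $f_i$ strictly convex and coercive. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{ap:scalar}

\begin{proof}
By density, it suffices to test \eqref{eq:chi} on pairs $p=Du$ with $D=\operatorname{diag}(d_j)$ and all $d_j>0$. For such a pair,
\[
p_i=\ip{h}{p+A^\top Au},\qquad\text{where }(D+A^\top A)h=d_ie_i
\]
and $e_i$ is the $i$th coordinate vector. As $u$ varies, $p+A^\top Au$ runs through $\R^n$. So $\chi(A)=\sup_{D,i}\|h\|$.

Fix $i$, and let $B$ and $D'$ be $A$ and $D$ with the index $i$ removed. The equations with indices other than $i$ say that the remaining coordinates of $h$ form the vector $-h_i\theta$, where
\[
\theta=(D'+B^\top B)^{-1}B^\top A_i.
\]
From $d_ih_i=\ip{(D+A^\top A)h}{h}\ge d_ih_i^2$ we get $0\le h_i\le1$. The $i$th equation reads $h_i(d_i+\|A_i\|^2-A_i^\top B\theta)=d_i$, so $h_i\to1$ as $d_i\to\infty$. Therefore
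\[
\chi(A)=\sup_{i,D'}\sqrt{1+\|\theta\|^2}.
\]

Following \cite{leamer}, apply Cramer's rule to $\theta$ and expand in the $d_j$. Below, all indices differ from $i$. The denominator is $\sum_Jw_J$, where
\[
w_J=\det(A_J^\top A_J)\prod_{j\notin J}d_j\ge0.
\]
The numerator of $\theta_l$ is $\sum_{J\ni l}\det(A_J^\top\widetilde A_J)\prod_{j\notin J}d_j$, where $\widetilde A_J$ is $A_J$ with column $l$ replaced by $A_i$. Both determinants vanish when the columns of $A_J$ are dependent. Otherwise their ratio is $(A_J^\dagger A_i)_l$.

So $\theta$ is the average, with weights $w_J$, of the vectors $A_J^\dagger A_i$ padded with zeros. This proves the upper bound. For the lower bound, fix an independent set $J$, and take $d_j=\epsilon$ on $J$ and $d_j=1/\epsilon$ off $J$. As $\epsilon\to0$, the weight $w_J$ dominates all the others. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ridge}}\label{ap:ridge}

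\begin{proof}
Let all $\varphi_j\in\cS(L_0,L_1)$, and let $\Pi$ be the orthogonal projector on $\ker M^\top$. With scalar blocks, $\chi(\Pi)<\infty$ by Theorem~\ref{th:blocks}. Put $u=Mx$ and $p_j=\varphi_j'(u_j)-\varphi_j'(0)$. If $p_j\ne0$, then $p_ju_j>0$. So $(\epsilon p,u-\epsilon p)$ is admissible for small $\epsilon>0$. Since $\Pi u=0$, inequality \eqref{eq:chi} gives
\[
\max_j|p_j|\le\chi(\Pi)\|p-\Pi p\|\le\chi(\Pi)\|M^\dagger\|\,\|M^\top p\|.
\]
It remains to note that $M^\top p=\nabla g(x)-\nabla g(0)$ and
\[
\|\nabla^2g(x)\|\le\|M\|^2\bigl(L_0+L_1\max_j|\varphi_j'(0)|+L_1\max_j|p_j|\bigr).
\]
\qed
\end{proof}

\section{Missing Proofs in Section~\ref{sec:penalty}}

\subsection{Proof of Lemma~\ref{lem:round}}\label{ap:round}

\begin{proof}
Let $h$ be round. If $q=\nabla h(x)$ is large, then so is $\|x\|$, and hence so is $h(x)$. Take $r$ with $B_r\subseteq\{h\le h(x)\}\subseteq B_{\kappa r}$. Then
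\[
0\ge h(rq/\|q\|)-h(x)\ge r\|q\|-\ip{q}{x}.
\]
Since $\|x\|\le\kappa r$, we get $\gamma(h)\ge1/\kappa$.

Conversely, let $0<\gamma'<\gamma(h)$ and normalize $h(0)=0$. Choose $M>0$ such that
\begin{equation}\label{eq:angle}
\ip{\nabla h(x)}{x}\ge\gamma'\|\nabla h(x)\|\,\|x\|\qquad\text{whenever }\|\nabla h(x)\|\ge M.
\end{equation}
Put $\kappa=\exp(\pi/\gamma')$ and $m(r)=\max_{B_r}h$. The function $m$ is continuous. The tangent plane at any point $x$ shows that $\liminf_{r\to\infty}m(r)/r\ge\|\nabla h(x)\|$. As $h$ is not Lipschitz, $m(r)>M\kappa r$ for all large $r$.

Fix such an $r$, and a unit vector $v_0$ with $h(rv_0)=m(r)$. Join $v_0$ to an arbitrary unit vector by an arc $v(\theta)$ of a great circle, of unit speed and length at most $\pi$. Consider the spiral
\[
x(\theta)=r\exp(\theta/\gamma')\,v(\theta)\in B_{\kappa r}.
\]
Whenever $h(x(\theta))\ge M\kappa r$, convexity gives $\|\nabla h(x)\|\ge h(x)/\|x\|\ge M$ at $x=x(\theta)$. Then \eqref{eq:angle} yields
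\[
\frac{d}{d\theta}h(x(\theta))=\|x\|\Bigl(\frac{\ip{\nabla h(x)}{v}}{\gamma'}+\ip{\nabla h(x)}{v'}\Bigr)\ge0.
\]
Since $h(x(0))=m(r)>M\kappa r$, it follows that $h\ge m(r)$ on the whole spiral.

So every ray from the origin contains a point of $B_{\kappa r}$ with $h\ge m(r)>h(0)$. By convexity, $h>m(r)$ beyond this point. Hence $B_r\subseteq\{h\le m(r)\}\subseteq B_{\kappa r}$, and the values $m(r)$ cover all large levels. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}\label{ap:plant}

\begin{proof}
It suffices to treat $L=1$. Indeed, if $f$ is built for $L=1$ and the points $Lx^k$, then $f(Lx)/L$ has the required properties.

Put $a_j=a+v/j$. For fixed $j$ we have $\ip{a_j}{x^k}=(1/j+o(1))\|x^k\|$, while $\ln\mu_k=o(\|x^k\|)$. So we can choose a subsequence inductively, relabelled $(x^j,\mu_j)_{j\ge1}$, with the following properties. With $x^0=0$ and $c_j=(j+1)\mu_j$,
\begin{gather}
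\|x^j\|\ge\max\{j,\|x^{j-1}\|\},\qquad 1+\sum_{i<j}c_i\le\ln\mu_j,\label{eq:early}\\
c_j\exp\ip{a_j}{x-x^j}\le2^{-j}\qquad\text{for all }\|x\|\le\|x^{j-1}\|.\label{eq:late}
\end{gather}
Define
\[
f(x)=\sum_{j\ge1}c_j\,\sigma(u_j(x)),\qquad u_j(x)=\ip{a_j}{x-x^j}-\ln j.
\]
By \eqref{eq:sigma} and \eqref{eq:late}, the series and its first two derivatives converge locally uniformly. Thus $f$ is nonnegative, convex and $C^2$.

Since $\ip{a_j}{a}=1$, we have $\|\nabla f\|\ge\sum_jc_j\sigma'(u_j)$. So for every $J$,
\[
\|\nabla^2f\|\le\sum_jc_j(1+j^{-2})\sigma''(u_j)\le2\sum_{j<J}c_j+(1+J^{-2})\|\nabla f\|.
\]
Hence $\lambda(f)\le1$.

Now evaluate at $x^j$, where $\sigma'(u_j)=1/(j+1)$ and $\sigma''(u_j)=j/(j+1)^2$. The $j$th term has value at most $2\mu_j$ and gradient $\mu_ja_j$. Its second derivative along $a$ is $\mu_jj/(j+1)$. By \eqref{eq:early}, the earlier terms add $O(\|x^j\|\ln\mu_j)$ to the value and $O(\ln\mu_j)$ to the gradient. By \eqref{eq:late}, the later terms add $O(1)$ to both. All terms are convex, so the three estimates follow.

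Adding $\sqrt{1+\|x\|^2}$ makes $f$ coercive and preserves all these properties. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:penalty}}\label{ap:penalty}

\begin{proof}
Taking $f=0$ shows that $h\in\cS$ is necessary in (a), so assume it. If $h$ is Lipschitz, then $\nabla h$ and $\|\nabla^2h\|$ are bounded, and $f+h\in\cS$ for all $f\in\cS$. From now on $h$ is not Lipschitz, and $\gamma=\gamma(h)$.

\smallskip
\emph{Upper bound.}
Let $0<\gamma'<\gamma$, and take $M>\|\nabla h(0)\|$ satisfying \eqref{eq:angle}. Put $p=\nabla f(x)-\nabla f(0)$ and $q=\nabla h(x)$, so that $\ip{p}{x}\ge0$. If $\|q\|\ge M$ and $p\ne0$, the angle between $p$ and $q$ is at most $\pi/2+\arccos\gamma'$. Therefore
\[
\|p+q\|^2\ge\|p\|^2+\|q\|^2-2\sqrt{1-\gamma'^2}\,\|p\|\|q\|\ge\gamma'^2\max\{\|p\|,\|q\|\}^2.
\]
Including the remaining cases, we always have $\max\{\|p\|,\|q\|\}\le\|p+q\|/\gamma'+M$. Since $p+q=\nabla(f+h)(x)-\nabla f(0)$, we conclude that
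\begin{equation}\label{eq:upper}
\lambda(f+h)\le\frac{\lambda(f)+\lambda(h)}{\gamma}\qquad\text{if }\gamma>0.
\end{equation}

\emph{Lower bound.}
Suppose that $\gamma=0$ or $\lambda(h)=0$. Choose points $x^k$, with $q^k=\nabla h(x^k)$, such that
\[
\|q^k\|\to\infty,\qquad x^k/\|x^k\|\to v,\qquad q^k/\|q^k\|\to d,\qquad\ip{d}{v}=\gamma.
\]
Then $\|x^k\|\to\infty$. We claim that $\ln\|q^k\|=o(\|x^k\|)$.

If $h\in\cS(K_0,K_1)$ with $K_1>0$, Gr\"onwall's inequality along rays gives a constant $C$ with
\[
\|\nabla h(x)\|\le C\exp(K_1\|x\|),\qquad h(x)\le C\exp(K_1\|x\|).
\]
When $\lambda(h)=0$, the number $K_1$ is arbitrarily small and the claim follows. When $\gamma=0$, put $r_k=\ln\|q^k\|/K_1$ and $z^k=r_kq^k/\|q^k\|$. By convexity,
\[
r_k\|q^k\|-\ip{q^k}{x^k}\le h(z^k)-h(x^k)\le C\|q^k\|+O(\|x^k\|).
\]
Dividing by $\|q^k\|\|x^k\|$ gives $r_k/\|x^k\|\to0$, which proves the claim.

If $\gamma<1$, put
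\[
a=\frac{\gamma v-d}{\sqrt{1-\gamma^2}},\qquad\mu_k=\frac{\|q^k\|}{\sqrt{1-\gamma^2}}.
\]
Then $a$ is a unit vector orthogonal to $v$, and $\|a+\sqrt{1-\gamma^2}\,d\|=\gamma$. If $\gamma=1$, take any unit vector $a\perp v$ and $\mu_k=\|q^k\|^2$. In both cases $\|\mu_ka+q^k\|=(\gamma+o(1))\mu_k$. By Lemma~\ref{lem:plant} and \eqref{eq:test}, there is $f$ with
\begin{equation}\label{eq:lower}
\lambda(f)\le L_1,\qquad\lambda(f+h)\ge L_1/\gamma.
\end{equation}

Inequalities \eqref{eq:upper} and \eqref{eq:lower} prove (b). They also show that a non-Lipschitz $h\in\cS$ preserves $\cS$ exactly when $\gamma(h)>0$. With Lemma~\ref{lem:round}, this proves (a). \qed
\end{proof}

\section{Missing Proofs in Section~\ref{sec:local}}

\subsection{Proof of Theorem~\ref{th:local}}\label{ap:local}

\begin{proof}
Write $B=\beta\|A\|^2$.

(a) Put $u=x-\bar x$, $p=\nabla f(x)-\nabla f(\bar x)$, $q=\beta A^\top Au$ and $G=p+q=\nabla\cL(x)$. Since $\ip{p}{u}\ge0$,
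\[
\|q\|^2\le B\ip{q}{u}\le B\ip{G}{u}.
\]
Also $\|Bu-2q\|\le B\|u\|$, because the spectrum of $\beta A^\top A$ lies in $[0,B]$. Hence
\[
\|p\|^2=\|G-q\|^2\le\|G\|^2+\ip{G}{Bu-2q}\le\bigl(\|G\|+\tfrac12B\|u\|\bigr)^2.
\]
Substitute this in $\|\nabla^2\cL(x)\|\le B+L_0+L_1\|\nabla f(\bar x)\|+L_1\|p\|$.

\smallskip
(b) Take unit vectors $z\in\ker A$ and $w$ with $\beta A^\top Aw=Bw$. They are orthogonal. We apply Lemma~\ref{lem:plant} with some $L<L_1$, so that $f\in\cS(L_0,L_1)$ for some $L_0$. All limits are taken along the subsequence from that lemma.

For the first inequality, fix $\theta>0$ and take
\[
v=\frac{z-w}{\sqrt2},\qquad a=\frac{z+w}{\sqrt2},\qquad x^k=kv,\qquad\mu_k=\theta Bk.
\]
Then $\nabla\cL(x^k)=Bk(\theta a-w/\sqrt2+o(1))$, so
\[
\liminf_k\frac{E(x^k)}{B\|x^k\|}\ge L\theta-L_1\sqrt{\theta^2-\theta+1/2}.
\]
Since $\theta-\sqrt{\theta^2-\theta+1/2}\to1/2$ as $\theta\to\infty$, the right side exceeds $cL_1/2$ if we first take $\theta$ large and then $L$ close to $L_1$.

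For the second inequality, take $cL_1<L<L_1$ and
\[
v=z,\qquad a=w,\qquad x^k=k^{3/2}z-kw,\qquad\mu_k=Bk.
\]
Then $\nabla\cL(x^k)=o(k)$, so $E(x^k)\ge(L-o(1))Bk$. Moreover $f(x^k)=O(k^{3/2}\ln k)$, so $\cL(x^k)=(\frac12+o(1))Bk^2$. Hence
\[
\|A\|\sqrt{2\beta(\cL(x^k)-\inf f)}=(1+o(1))Bk.
\]
In both cases the required inequality holds for all large $k$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:oracle}}\label{ap:oracle}

\begin{proof}
Write $x=(s,t)\in\R^{2T}\times\R$, so that $\cL=f+\frac\beta2t^2$. Put
\[
\delta=\frac{R}{2T^{3/2}},\qquad M=\frac{4\sqrt T}{P}.
\]
Since $16T\le\sqrt{PL_1R}\le P^2$, we have
\begin{equation}\label{eq:param}
M\le1,\qquad\frac{2M}{\delta}=\frac{16T^2}{PR}\le L_1,\qquad MT\delta=2\sqrt{\varepsilon/\beta}.
\end{equation}
For orthonormal vectors $v_1,\dots,v_T$, to be chosen below, define
\begin{align*}
G(s)&=\max\Bigl\{0,\ \max_{1\le i\le T}\bigl(\ip{v_i}{s}+(2T+1-i)\delta\bigr)\Bigr\},\\
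g(s)&=M\min_{s'}\bigl\{G(s')+\|s-s'\|^2/\delta\bigr\},\\
f(s,t)&=\tfrac\beta2\,[g(s)+t]_+^2.
\end{align*}
The function $G$ is convex and $1$-Lipschitz, and $g/M$ is its Moreau envelope with parameter $\delta/2$. So $g$ is convex and nonnegative, the minimizing $s'$ lies within $\delta/2$ of $s$, and by \eqref{eq:param},
\[
M(G-\delta/4)\le g\le MG,\qquad\|\nabla g\|\le1,\qquad\|\nabla^2g\|\le L_1.
\]

\emph{The instance is in the class.}
The function $f$ is convex, with $\nabla f=\beta[g+t]_+(\nabla g,1)$. Hence
\[
\|\nabla^2f\|\le2\beta+L_1\beta[g+t]_+\le2\beta+L_1\|\nabla f\|.
\]
The point $s^\star=-2T\delta\sum_iv_i$ has norm $R$, and $G(s^\star)=0$. So $\cL(s^\star,0)=0$. Also $g(0)\le2MT\delta$, which gives $\cL(0)\le8\varepsilon$.

\emph{The resisting oracle.}
When the method makes its $j$th query $(s^j,t^j)$, choose a unit vector $v_j$ orthogonal to $s^1,\dots,s^j$ and $v_1,\dots,v_{j-1}$. This is possible in $\R^{2T}$. For $i>j$ and $\|s-s^j\|<\delta/\sqrt2$,
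\[
\ip{v_i-v_j}{s}=\ip{v_i-v_j}{s-s^j}<\delta.
\]
So on this ball the $i$th affine piece of $G$ lies below the $j$th. Since $\delta/2<\delta/\sqrt2$, the value and gradient of $g$ at $s^j$ depend only on $v_1,\dots,v_j$. Thus the $j$th query can be answered before the later vectors are chosen.

\emph{No query succeeds.}
We have $G(s^j)\ge(2T+1-j)\delta\ge(T+1)\delta$, so $g(s^j)>MT\delta$. Since $[g+t]_++|t|\ge g\ge0$, it follows from \eqref{eq:param} that
\[
\cL(s^j,t^j)\ge\tfrac\beta4\,g(s^j)^2>\varepsilon,\qquad j=1,\dots,T.
\]
\qed
\end{proof}

\end{document}
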